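# On the Variational Principle for Infinite Sums

Claude

*Autonomous unpublished manuscript*

Ekeland's variational principle requires a function with a finite infimum. This paper extends it to sums of nonnegative local terms, whose variables lie in complete metric spaces indexed by the vertices of a graph. The sum may diverge everywhere, and its one-variable terms need only be lower semicontinuous. Suppose the graph has bounded degree and exponential growth rate $h$, the terms are uniformly bounded at some point, and the Lipschitz constants of the interactions add up to at most $L$ at each vertex. Then, for every $\alpha>L\tanh(h/2)$, some point satisfies Ekeland's inequality with slope $\alpha$ against all finite modifications, together with distance estimates at every vertex. This threshold cannot be lowered on any vertex-transitive graph. The one-vertex case is Ekeland's theorem, with its constants.

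For pair interactions with a common bounded modulus of continuity, we give a necessary and sufficient condition for the principle to hold at every slope. For Hölder exponent $\beta\in(0,1)$ on $\mathbb Z^n$, it reads $\beta\ge 1-1/n$. An application is made to Plateau's problem on unbounded domains.

## 1. A General Result

Let $I$ be the vertex set of a connected, locally finite graph, with adjacency $i\sim j$ and graph distance $\rho$. For each $i\in I$ let $(V_i,d_i)$ be a nonempty complete metric space, and give $V=\prod V_i$ the product topology. The letter $a$ will range over the cliques, that is, the nonempty sets of mutually adjacent vertices. We consider a formal sum

$$F=\sum_a F_a,\qquad F_a:V\to[0,+\infty],\tag{1.1}$$

where $F_a$ depends only on the coordinates in $a$. Terms that are merely bounded below can be made nonnegative by adding constants.

The one-vertex terms $F_i=F_{\{i\}}$ are assumed l.s.c. and not identically $+\infty$. The other terms, called *interactions*, are finite. In Sections 1 and 2 they satisfy

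$$|F_a(x)-F_a(y)|\le\sum_{i\in a}L_{a,i}\,d_i(x_i,y_i),\qquad \sum_{a\ni i,\ |a|\ge2}L_{a,i}\le L\quad(i\in I).\tag{1.2}$$

A point $x$ is *admissible* if every $F_i(x)$ is finite. A *finite modification* of $x$ is a point $y$ differing from it at finitely many vertices. For such $x$ and $y$, put

$$\Delta F(x,y)=\sum_a\,[F_a(y)-F_a(x)],\qquad d(x,y)=\sum_i d_i(x_i,y_i).$$

We call an admissible point $v$ *$\alpha$-stable* if

$$\Delta F(v,y)>-\alpha\,d(v,y)\quad\text{for every finite modification } y\ne v.\tag{1.3}$$

Ekeland's theorem [9, Theorem 1.1] gives such points when $F$ is finite somewhere. In general one cannot reduce to that case, even by subtracting an infinite constant. For instance, take $I=\mathbb Z$ and $V_i=\mathbb N$ with the discrete metric. Let $F_{\{i,i+1\}}$ be $1$ if $x_i\le x_{i+1}$ and $0$ otherwise. At every point $u$, infinitely many terms equal $1$. Making $u$ strictly decreasing on a long interval shows that $\Delta F(u,\cdot)$ is unbounded below.

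To measure how far an admissible $u$ is from being minimal, we use its *excess* on a finite set $A\subset I$:

$$E(A)=\sup\{-\Delta F(u,y)\mid y=u\text{ outside }A\}.\tag{1.4}$$

A *weight* is a function $w:I\to(0,\infty)$. Let $w_a$ be the harmonic mean of $\min_a w$ and $\max_a w$, and put

$$\tau(w)=\sup_{i\sim j}\frac{|w_i-w_j|}{w_i+w_j},\qquad F^w=\sum_a w_aF_a,\qquad d^w(x,y)=\sum_i w_i\,d_i(x_i,y_i),$$

with $\tau(w)=0$ if there are no edges.

THEOREM 1.1. *Assume* (1.2). *Let $u\in V$ and $\alpha>0$, and suppose that the set $W$ of weights with $L\tau(w)<\alpha$ and $F^w(u)<\infty$ is not empty. Then there is an $\alpha$-stable point $v$ such that, for all $w\in W$ at once,*

$$F^w(v)+(\alpha-L\tau(w))\,d^w(u,v)\le F^w(u).\tag{1.5}$$

*If $w\in W$ and the sets $\{w>t\}$, $t>0$, are finite, then also*

$$(\alpha-2L\tau(w))\,d^w(u,v)\le\int_0^\infty E(\{w>t\})\,dt.\tag{1.6}$$

When $I$ has one vertex, take $w=1$ and $\alpha=\epsilon/\lambda$. If $F(u)\le\inf F+\epsilon$, then (1.5) gives $F(v)\le F(u)$ and $d(u,v)\le\lambda$. Together with (1.3), these are the three conclusions of Ekeland's theorem.

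The proof uses the ordering of Bishop and Phelps [3], as [9] does, but imposes it for all weights simultaneously. Slowly varying weights come from the study of majority dynamics by Moran [17], Ginosar and Holzman [12], and Tamuz and Tessler [18].

Write $c_w=\alpha-L\tau(w)$. If $F^w(x)<\infty$ for all $w\in W$, put

$$S(x)=\{y\in V\mid F^w(y)+c_w\,d^w(x,y)\le F^w(x)\ \text{ for all }w\in W\}.\tag{1.7}$$

This set is closed, because sums of nonnegative l.s.c. functions are l.s.c. It contains $x$, and $y\in S(x)$ implies $S(y)\subset S(x)$.

LEMMA 1.2. *There is a point $v\in S(u)$ with $S(v)=\{v\}$.*

*Proof.* Fix $w\in W$. Starting from $x^0=u$, choose $x^{k+1}\in S(x^k)$ with $F^w(x^{k+1})\le\inf_{S(x^k)}F^w+2^{-k}$. For $y\in S(x^{k+1})$ and $i\in I$,

$$c_w\,w_i\,d_i(x_i^{k+1},y_i)\le F^w(x^{k+1})-F^w(y)\le2^{-k}.\tag{1.8}$$

Thus each coordinate sequence is Cauchy, and the limit $v$ lies in every $S(x^k)$. Any $y\in S(v)$ also lies in every $S(x^k)$, so (1.8) gives $y=v$. ∎

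We must now pass from the weighted sums to $F$ itself. Denote by $[x,y]_A$ the point equal to $y$ on $A$ and to $x$ elsewhere.

LEMMA 1.3. *Let $F^w(x)$, $F^w(y)$ and $d^w(x,y)$ be finite. Suppose that $z^t=[x,y]_{\{w>t\}}$ is a finite modification of $x$ for every $t>0$. Then $t\mapsto\Delta F(x,z^t)$ is integrable, and*

$$\int_0^\infty\Delta F(x,z^t)\,dt\le F^w(y)-F^w(x)+L\tau(w)\,d^w(x,y).\tag{1.9}$$

*Proof.* Define $r_a(t)$ by

$$F_a(z^t)-F_a(x)=\mathbf 1_{\{t<w_a\}}\,[F_a(y)-F_a(x)]+r_a(t).\tag{1.10}$$

If $a$ is a single vertex, then $r_a=0$. Let $|a|\ge2$. For $t<w_a$ we have $r_a(t)=F_a(z^t)-F_a(y)$, and $z^t$ differs from $y$ only where $w_i\le t$. For $t\ge w_a$ we have $r_a(t)=F_a(z^t)-F_a(x)$, and $z^t$ differs from $x$ only where $w_i>t$. By (1.2),

$$\int_0^\infty|r_a(t)|\,dt\le\sum_{i\in a}|w_i-w_a|\,L_{a,i}\,d_i(x_i,y_i).$$

Let $m$ and $M$ be the extreme values of $w$ on $a$. For $i\in a$, the ratio $w_a/w_i$ lies between $2m/(m+M)$ and $2M/(m+M)$. Hence $|w_i-w_a|\le\tau(w)w_i$, and

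$$\sum_a\int_0^\infty|r_a(t)|\,dt\le L\tau(w)\,d^w(x,y).$$

Now integrate (1.10) and sum over $a$. All the sums and integrals converge absolutely, and (1.9) follows. ∎

*Proof of Theorem 1.1.* Take $v$ from Lemma 1.2. It satisfies (1.5), and so is admissible.

Suppose that (1.3) fails for some $y$, differing from $v$ exactly on a nonempty finite set $\Lambda$. Then $y$ is admissible. For $B\subset\Lambda$ put

$$\Phi(B)=\Delta F(v,[v,y]_B)+\alpha\sum_{i\in B}d_i(v_i,y_i).$$

Since $\Phi(\Lambda)\le0=\Phi(\emptyset)$, the minimum of $\Phi$ is attained at some nonempty $B$. Let $z=[v,y]_B$, so that $z\neq v$. For any $A\subset I$, the inequality $\Phi(B\setminus A)\ge\Phi(B)$ reads

$$\alpha\sum_{i\in A}d_i(v_i,z_i)\le\Delta F(z,[z,v]_A).\tag{1.11}$$

Given $w\in W$, take $A=\{w>t\}$ and integrate in $t$. Lemma 1.3 gives

$$\alpha\,d^w(v,z)\le F^w(v)-F^w(z)+L\tau(w)\,d^w(v,z).$$

The point $z$ does not depend on $w$. Therefore $z\in S(v)$, a contradiction. So $v$ is $\alpha$-stable.

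Finally, let $w$ be as in (1.6), and apply Lemma 1.3 with $x=u$, $y=v$. By (1.4), the left side of (1.9) is at least $-\int_0^\infty E(\{w>t\})\,dt$. By (1.5), the right side is at most $-(\alpha-2L\tau(w))\,d^w(u,v)$. This proves (1.6). ∎

The *growth rate* of the graph is

$$h=\limsup_{r\to\infty}\frac1r\log\#\{j\mid\rho(i,j)\le r\}.$$

It does not depend on $i$.

COROLLARY 1.4. *Assume* (1.2). *Suppose that the graph has bounded degree and that $\sup_aF_a(u)<\infty$. Then Theorem 1.1 applies whenever*

$$\alpha>L\tanh(h/2).\tag{1.12}$$

*In particular, it applies for every $\alpha>0$ when $h=0$.*

*Suppose moreover that the graph is the nearest-neighbour lattice $\mathbb Z^n$, that $E(B)\le\epsilon|B|$ for every ball $B$, and that $0<\alpha<4L$. Then*

$$d_i(u_i,v_i)\le\frac{2\epsilon}{\alpha}\Big(\frac{4L}{\alpha}\Big)^n\qquad\text{for every }i\in\mathbb Z^n.\tag{1.13}$$

*Proof.* Fix $i$ and let $w_j=e^{-s\rho(i,j)}$. Then $\tau(w)\le\tanh(s/2)$, and $w$ is summable for $s>h$. Each vertex lies in boundedly many cliques, so $F^w(u)<\infty$ for such $s$. Under (1.12), we get $w\in W$ for $s$ slightly larger than $h$.

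On $\mathbb Z^n$, choose $s$ with $\tanh(s/2)=\alpha/(4L)$. The nonempty sets $\{w>t\}$ are balls, so (1.6) gives

$$\frac\alpha2\,d_i(u_i,v_i)\le\epsilon\sum_jw_j=\epsilon\coth^n(s/2).$$

The same $v$ serves for all $i$. ∎

For comparison, Ekeland's theorem applied on a finite ball $B$ bounds the displacement by $\epsilon|B|/\alpha$. That bound is lost as $B$ grows.

## 2. Differentiable Sums and the Critical Slope

Let the $V_i$ now be Banach spaces, and let each $F_a$ be finite and Gâteaux-differentiable in each variable. The partial derivatives $\partial_iF=\sum_{a\ni i}\partial_iF_a$ make sense even when $F$ diverges.

COROLLARY 2.1. *Assume* (1.2), *bounded degree, and $\sup_aF_a(u)<\infty$. For every $\alpha>L\tanh(h/2)$, the point $v$ of Theorem 1.1 satisfies*

$$\|\partial_iF(v)\|^*\le\alpha\qquad\text{for all }i\in I.\tag{2.1}$$

*Proof.* In (1.3), replace only $v_i$, by $v_i+t\xi$. Divide by $t$ and let $t\downarrow0$. We get $\langle\partial_iF(v),\xi\rangle\ge-\alpha\|\xi\|$ for every $\xi\in V_i$. ∎

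On vertex-transitive graphs, the threshold is exact even for smooth convex functions of real variables.

THEOREM 2.2. *Let the graph be vertex-transitive with $h>0$, and let $L>0$. There is a sum with $V_i=\mathbb R$ and smooth convex terms, satisfying* (1.2) *and $\sup_aF_a(0)<\infty$, such that*

$$\sup_i|\partial_iF(x)|\ge L\tanh(h/2)\qquad\text{for all }x\in V.\tag{2.2}$$

*This sum has no $\alpha$-stable point for any $\alpha\le L\tanh(h/2)$.*

Put $\gamma=e^h$. The next lemma uses a rescaling argument of the kind introduced for trees by Furstenberg [10].

LEMMA 2.3. *One can orient some of the edges, with at most one arrow leaving each vertex, and find a function $m:I\to[0,1]$, not identically zero, such that*

$$\gamma\,m_i=\sum_{j\to i}m_j\qquad(i\in I).\tag{2.3}$$

*Proof.* Fix a vertex $o$ and write $|j|=\rho(o,j)$. Let $\sigma_r$ be the number of $j$ with $|j|=r$. Transitivity gives $\sigma_{r+s}\le\sigma_r\sigma_s$, so $\sigma_r^{1/r}$ converges to its infimum. The limit is $\gamma$, whence $\sigma_r\ge\gamma^r$.

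Draw an arrow from each $j\ne o$ to one neighbour nearer to $o$. For an integer $R$, let $N_R(i)$ be the sum of $\gamma^{|i|-|j|}$ over those $j$ with $|j|\le R$ from which a path of arrows, possibly empty, leads to $i$. Then

$$0\le\gamma N_R(i)-\sum_{j\to i}N_R(j)\le\gamma,\qquad N_R(o)\ge R+1.$$

Divide $N_R$ by its maximum. Transport this function and the arrows by an automorphism taking a maximum point to $o$. The resulting function has values in $[0,1]$, equals $1$ at $o$, and satisfies (2.3) up to an error of at most $\gamma/(R+1)$.

Along a subsequence $R\to\infty$, the functions converge pointwise and the state of each edge is eventually constant. The limit has the required properties. ∎

*Proof of Theorem 2.2.* Let $\chi$ be smooth and convex, with $\chi=0$ on $(-\infty,-2]$ and $\chi'=1$ on $[-1,\infty)$. Put $c=L/(\gamma+1)$ and $I_+=\{m>0\}$, and write $s_i=x_i/m_i$ for $i\in I_+$. By (2.3), an arrow starting in $I_+$ ends in $I_+$. Define

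$$F_i=c\gamma\,m_i\,\chi(-s_i)\quad(i\in I_+),\qquad F_{\{i,j\}}=c\,m_j\,\chi(s_j-s_i)\quad(j\to i,\ j\in I_+).$$

All other terms are zero. The terms are nonnegative, and uniformly bounded at $x=0$.

Consider the Lipschitz constants in the variable $x_i$. An outgoing arrow contributes $c$. The incoming arrows contribute $c\sum_{j\to i}m_j/m_i=c\gamma$. Thus (1.2) holds. Also, for $i\in I_+$,

$$\partial_iF(x)\le c\Big[1-\gamma\chi'(-s_i)-\sum_{j\to i,\ j\in I_+}\frac{m_j}{m_i}\,\chi'(s_j-s_i)\Big].\tag{2.4}$$

Fix $x$. If some $s_i<1$, choose that $i$; then $\chi'(-s_i)=1$. Otherwise choose $i$ with $s_i<1+\inf_{I_+}s$; then $s_j-s_i>-1$ for all $j$ in the sum, which therefore equals $\gamma$. In both cases

$$\partial_iF(x)\le c(1-\gamma)=-L\tanh(h/2).$$

This gives (2.2). Only finitely many strict inequalities were used, so the bound persists when $x_i$ is slightly increased. Such an increase gives $\Delta F(x,y)\le-L\tanh(h/2)\,d(x,y)$, which violates (1.3) for $\alpha\le L\tanh(h/2)$. ∎

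## 3. Uniformly Continuous Interactions

We return to complete metric spaces and an arbitrary connected, locally finite graph, and we drop (1.2). Let $\omega:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing, with $\omega(0)=0$.

We call (1.1) an *$\omega$-sum* if its interactions are carried by edges, and each changes by at most $\omega(d_i(x_i,y_i))$ when one of its variables $x_i$ is replaced by $y_i$. The one-vertex terms are as before.

For $m:I\to[0,\infty)$ and finite $A\subset I$, write

$$m(A)=\sum_{i\in A}m_i,\qquad C_\omega(m,A)=\sum_{i\in A,\ j\notin A,\ i\sim j}\omega(\min(m_i,m_j)).$$

We say that $\omega$ has the *Liouville property* on the graph if, for every $\kappa>0$, the only solution $m\geq 0$ of

$$\kappa\,m(A)\le C_\omega(m,A)\qquad\text{for all finite }A\subset I\tag{3.1}$$

is $m=0$.

THEOREM 3.1. *The following are equivalent:*

(a) *$\omega$ has the Liouville property;*

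(b) *every $\omega$-sum, on any complete metric spaces $V_i$, has an $\alpha$-stable point for every $\alpha>0$.*

*If they hold, then for any admissible $u$ and any $0<\kappa<\alpha$, the $\alpha$-stable point $v$ can be chosen so that $m_i=d_i(u_i,v_i)$ satisfies*

$$\kappa\,m(A)\le E(A)+2C_\omega(m,A)\qquad\text{for all finite }A\subset I.\tag{3.2}$$

In place of the ordering, we use the successive perturbations of Borwein and Preiss [5] (see also [13]), on larger and larger finite sets. The first lemma tells us how large these sets must be.

LEMMA 3.2. *Assume* (a). *Given $\kappa,\lambda>0$ and a finite set $B$, there are a finite set $\Lambda$ and a number $\eta>0$ with this property: if $m\geq0$ and $\kappa\,m(A)\le\eta+C_\omega(m,A)$ for all $A\subset\Lambda$, then $m\le\lambda$ on $B$.*

*Proof.* Otherwise there are counterexamples $m^k$, for sets $\Lambda_k$ increasing to $I$ and numbers $\eta_k\to0$. Taking $A=\{i\}$ shows that each sequence $(m_i^k)_k$ is bounded, since $\omega$ is. A subsequence converges pointwise to a solution of (3.1) whose maximum on $B$ is at least $\lambda$. This contradicts (a). ∎

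The lemma also explains (3.2). The point $v$ is close to $u$ on a finite set $B$ as soon as $u$ has small excess on a large enough set around $B$.

We next record an exchange inequality. Let $x,y$ be admissible for an $\omega$-sum, let $A$ be finite, and put $m_i=d_i(x_i,y_i)$. Then

$$\Delta F(x,[x,y]_A)+\Delta F(y,[y,x]_A)\le2C_\omega(m,A).\tag{3.3}$$

Indeed, all terms on the left cancel, except those of the edges with $i\in A$ and $j\notin A$. Writing $f=F_{\{i,j\}}$, such an edge contributes

$$f(y_i,x_j)-f(x_i,x_j)+f(x_i,y_j)-f(y_i,y_j).$$

One pairing of these four terms bounds this by $2\omega(m_i)$, and the other by $2\omega(m_j)$.

LEMMA 3.3. *Let $p\ge1$, and suppose that $\omega_p(t)=\omega(t^{1/p})$ has the Liouville property. Let $u$ be admissible for an $\omega$-sum $F$, and let $(\delta_l)_{l\ge0}$ be positive and summable. There are points $x^0=u,x^1,x^2,\dots$, converging coordinatewise to an admissible point $v$, such that the sum $G$ obtained from $F$ by adding*

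$$g_i=\sum_{l\ge0}\delta_l\,d_i(x_i^l,\cdot)^p$$

*to each $F_i$ satisfies $\Delta G(v,y)\ge0$ for every finite modification $y$ of $v$.*

*Proof.* Let finite sets $B_k$ increase to $I$. Apply Lemma 3.2 to $\omega_p$, with $\kappa=\delta_{k+1}/2$, $\lambda=2^{-kp}$ and $B=B_k$, to get $\Lambda_k$ and $\eta_k$. We may arrange that $\Lambda_k$ increases to $I$ and that $\eta_k$ decreases to $0$.

Suppose $x^0,\dots,x^k$ are known. Define $g_i^k$ and $G^k$ like $g_i$ and $G$, keeping only the indices $l\le k$. Only finitely many terms involve $\Lambda_k$. They are nonnegative, and finite at $u$. So there is an admissible $x^{k+1}$, equal to $u$ outside $\Lambda_k$, with

$$\Delta G^k(x^{k+1},z)\ge-\eta_k\quad\text{whenever }z=u\text{ outside }\Lambda_k.\tag{3.4}$$

To prove convergence, put $x=x^{k+1}$, $y=x^{k+2}$ and $m_i=d_i(x_i,y_i)^p$. For $A\subset\Lambda_k$, (3.4) at steps $k$ and $k+1$ gives

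$$\Delta G^k(x,[x,y]_A)\ge-\eta_k,\qquad \Delta G^k(y,[y,x]_A)-\delta_{k+1}m(A)\ge-\eta_{k+1}.$$

Add these and apply (3.3) to the $\omega$-sum $G^k$:

$$\delta_{k+1}m(A)\le2\eta_k+2C_{\omega_p}(m,A).$$

By the choice of $\Lambda_k$ and $\eta_k$, we get $d_i(x_i^{k+1},x_i^{k+2})\le2^{-k}$ on $B_k$. So $x^k$ converges coordinatewise to some $v$. Each coordinate sequence is bounded, and hence $g_i^k\to g_i$ uniformly on bounded sets.

Now let $y=v$ outside a finite set $A$. For large $k$, (3.4) gives

$$\sum_{a\cap A\ne\emptyset}G^k_a(x^{k+1})\le\sum_{a\cap A\ne\emptyset}G^k_a([x^{k+1},y]_A)+\eta_k.$$

The interactions are continuous and the $F_i$ are l.s.c. Letting $k\to\infty$, we obtain

$$\sum_{a\cap A\ne\emptyset}G_a(v)\le\sum_{a\cap A\ne\emptyset}G_a(y).$$

Taking $y=u$ on $A$ shows that $v$ is admissible. The inequality then says that $\Delta G(v,y)\ge0$. ∎

*Proof of Theorem 3.1.* Assume (a). Apply Lemma 3.3 with $p=1$, $\delta_0=(\alpha+\kappa)/2$ and $\sum_{l\ge1}\delta_l=(\alpha-\kappa)/4$. Each $g_i$ has Lipschitz constant at most $\sum_l\delta_l<\alpha$, so $v$ is $\alpha$-stable.

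Put $m_i=d_i(u_i,v_i)$. From $\Delta G(v,[v,u]_A)\ge0$ and $x^0=u$ we get

$$\kappa\,m(A)\le\Big(\delta_0-\sum_{l\ge1}\delta_l\Big)m(A)\le\Delta F(v,[v,u]_A).$$

By (3.3) and (1.4), the right side is at most $E(A)+2C_\omega(m,A)$. This proves (b) and (3.2).

Suppose now that (a) fails, so that (3.1) has a solution $m\ne0$ for some $\kappa>0$. We claim that there are numbers $\varphi_{ij}=-\varphi_{ji}$, for $i\sim j$, with

$$|\varphi_{ij}|\le\omega(\min(m_i,m_j)),\qquad\sum_{j\sim i}\varphi_{ij}\ge\kappa\,m_i.\tag{3.5}$$

We use Gale's theorem [11]. In a finite network with an unlimited source, nonnegative demands can be met if and only if the demand of each set of other vertices is at most the capacity of the edges entering it.

For a finite set $\Lambda$, merge its complement into one source. Give the edges capacities $\omega(\min(m_i,m_j))$, and give each $i\in\Lambda$ the demand $\kappa m_i$. Gale's condition is (3.1). This gives (3.5) for $i\in\Lambda$, where $\varphi_{ij}$ is the net flow from $j$ to $i$. A pointwise convergent subsequence, as $\Lambda$ increases to $I$, proves the claim.

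If $m_i>0$, let $V_i=\mathbb N$, with distance $m_i$ between distinct points. If $m_i=0$, let $V_i=\{0\}$. Put

$$F_{\{i,j\}}(x)=\varphi_{ij}\,\mathbf 1_{\{x_i\le x_j\}}\qquad\text{whenever }\varphi_{ij}>0,$$

and let all other terms vanish. By (3.5) this is an $\omega$-sum.

Given $x\in V$, choose $i$ with $x_i$ smallest among the vertices where $m>0$. If $\varphi_{ij}>0$, then $m_j>0$, so $x_i\le x_j$. Form $y$ by replacing $x_i$ with an integer larger than $x_i$ and all neighbouring values. Each term with $\varphi_{ij}>0$ falls by $\varphi_{ij}$. Each term with $\varphi_{ij}<0$ rises by at most $-\varphi_{ij}$. Hence

$$\Delta F(x,y)\le-\sum_{j\sim i}\varphi_{ij}\le-\kappa\,d(x,y).$$

No point is $\kappa$-stable, and (b) fails. ∎

## 4. Hölder Interactions

Let the degrees be at most $D$. Fix $K>0$ and $0<\beta<1$, and put

$$\omega(t)=K\min(t,1)^\beta,\qquad q=\frac1{1-\beta}.\tag{4.1}$$

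For $\psi:I\to\mathbb R$, let $J(\psi)$ be the sum of $|\psi_i-\psi_j|^q$ over the edges. The graph is *$q$-parabolic* if, for each vertex $o$, the infimum of $J(\psi)$ over finitely supported $\psi$ with $\psi_o=1$ is zero. By truncation, one may require $0\le\psi\le1$.

Two classical facts will be used. A graph is $2$-parabolic exactly when its simple random walk is recurrent [14]. The lattice $\mathbb Z^n$ is $q$-parabolic exactly when $q\ge n$ [15].

THEOREM 4.1. *On a graph of bounded degree, with $\omega$ as in* (4.1), *every $\omega$-sum has $\alpha$-stable points for all $\alpha>0$ if and only if the graph is $q$-parabolic. For $\beta=1/2$ this means that the graph is recurrent. On $\mathbb Z^n$ it means that*

$$\beta\ge1-\frac1n.\tag{4.2}$$

*Proof.* We show that the Liouville property is equivalent to $q$-parabolicity.

For one direction we use test functions, in the manner of Mitidieri and Pohozaev [16]. Let $\psi\ge0$ be finitely supported, and let $\kappa>0$, $\epsilon\ge0$ and $m\geq0$. Suppose that

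$$\kappa\,m(A)\le\epsilon|A|+2C_\omega(m,A)$$

for all the sets $A=\{\psi^q>t\}$, $t>0$. Put $T=\sum_i\psi_i^qm_i$. Integration in $t$ gives

$$\kappa T\le\epsilon\sum_i\psi_i^q+2K\sum_{\text{edges}}|\psi_i^q-\psi_j^q|\,\min(m_i,m_j)^\beta.$$

Since $q-1=q\beta$, the mean value theorem and Hölder's inequality bound the last sum by

$$q\sum_{\text{edges}}\big[\max(\psi_i,\psi_j)^q\min(m_i,m_j)\big]^\beta\,|\psi_i-\psi_j|\le q\,(DT)^\beta J(\psi)^{1-\beta}.$$

By Young's inequality, there is a constant $M=M(\kappa,K,\beta,D)$ with

$$\sum_i\psi_i^qm_i\le M\Big(\epsilon\sum_i\psi_i^q+J(\psi)\Big).\tag{4.3}$$

A solution of (3.1) satisfies this with $\epsilon=0$, for every $\psi$. On a $q$-parabolic graph it must therefore vanish.

Conversely, suppose that the infimum in the definition is $c>0$ at some vertex $o$. Minimize $J$ among the functions equal to $1$ at $o$ and to $0$ outside the ball of radius $R$ about $o$. There is a minimizer $g$ with values in $[0,1]$. Put

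$$P_{ij}=|g_i-g_j|^{q-1}\operatorname{sgn}(g_i-g_j).$$

The Euler equation gives $\sum_{j\sim i}P_{ij}=0$ at the vertices $i\ne o$ of the ball. Summation by parts then gives $\sum_{j\sim o}P_{oj}=J(g)\ge c$.

Let $R\to\infty$ along a subsequence. We obtain $g:I\to[0,1]$ with $\sum_{j\sim i}P_{ij}\ge0$ everywhere, and with strict inequality at $o$. In particular $g$ is not constant. Define

$$m_i=\max_{j\sim i}|g_i-g_j|^q,\qquad\varphi_{ij}=K\Big(1-\frac{g_i+g_j}2\Big)P_{ij}.$$

Then $m\ne0$, $m\le1$, and $|\varphi_{ij}|\le K|g_i-g_j|^{q\beta}\le\omega(\min(m_i,m_j))$. Moreover,

$$\sum_{j\sim i}\varphi_{ij}=K(1-g_i)\sum_{j\sim i}P_{ij}+\frac K2\sum_{j\sim i}|g_i-g_j|^q\ge\frac K2\,m_i.$$

Sum this over a finite set $A$. The interior edges cancel, and we get (3.1) with $\kappa=K/2$. ∎

Above the critical exponent, (4.3) gives a counterpart of (1.13).

COROLLARY 4.2. *Let $F$ be an $\omega$-sum on $\mathbb Z^n$, with $\omega$ as in* (4.1) *and $\beta>1-1/n$. Let $u$ be admissible, with $E(B)\le\epsilon|B|$ for all balls $B$, where $0<\epsilon\le1$. For every $\alpha>0$ there is an $\alpha$-stable point $v$ with*

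$$\sup_i d_i(u_i,v_i)\le M\,\epsilon^{\,1-n(1-\beta)},\tag{4.4}$$

*where $M$ depends only on $\alpha$, $K$, $\beta$ and $n$.*

*Proof.* Take $v$ from Theorem 3.1, with $\kappa=\alpha/2$. By (3.2), inequality (4.3) holds for $\psi=(1-\rho(i,\cdot)/R)^+$, for any $i$ and any $R\ge1$. It bounds $d_i(u_i,v_i)$ by a constant times $\epsilon R^n+R^{n-q}$. Choose $R=\epsilon^{-1/q}$. ∎

The quadratic perturbations of [5] also have a counterpart.

COROLLARY 4.3. *Let the graph be recurrent and of bounded degree, and let the $V_i$ be Hilbert spaces. Let $F$ be an $\omega$-sum for the modulus $\omega(t)=K\min(t,1)$. For every $\delta>0$ there is a point $z\in V$ such that*

$$F(x)+\delta\sum_i\|x_i-z_i\|^2$$

*has an admissible point which is minimal with respect to all finite modifications.*

*Proof.* By Theorems 3.1 and 4.1, the modulus $\omega_2(t)=K\min(t,1)^{1/2}$ has the Liouville property. Apply Lemma 3.3 with $p=2$ and $\sum_l\delta_l=\delta$. Up to an additive constant, $g_i=\delta\|\cdot-z_i\|^2$, where $z_i=\delta^{-1}\sum_l\delta_lx_i^l$. ∎

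## 5. Example: Plateau's Problem on Unbounded Domains

Ekeland [9, Section 4] applied his theorem to the area functional on a bounded domain. We can now allow the total area to be infinite.

Let $\Omega\subset\mathbb R^n$ be open. Let $f:\Omega\times\mathbb R^n\to[0,\infty)$ be Borel, and $K$-Lipschitz in its second variable. No convexity is assumed. Let $u_0$ belong to $W^{1,1}(\Omega\cap B)$ for every ball $B$. Suppose that the integrals of $f(x,\nabla u_0)$ over the intersections of $\Omega$ with unit cubes are uniformly bounded.

PROPOSITION 5.1. *For every $\epsilon>0$ there is a function $v$, with $\zeta(v-u_0)\in W^{1,1}_0(\Omega)$ for all $\zeta\in C_c^\infty(\mathbb R^n)$, such that*

$$\int_\Omega[f(x,\nabla v+\nabla\phi)-f(x,\nabla v)]\,dx\ge-\epsilon\int_\Omega(|\phi|+|\nabla\phi|)\,dx\tag{5.1}$$

*for every $\phi\in W^{1,1}_0(\Omega)$ with bounded support.*

*Proof.* Join two points of $\mathbb Z^n$ when their $\ell^\infty$-distance is $1$. This graph has $h=0$. Let $Q_i=i+(-1,1)^n$. Let $V_i=W^{1,1}_0(\Omega\cap Q_i)$, normed by the $L^1$-norm of the gradient, with its elements extended by zero. For each clique $a=k+\{0,1\}^n$, put

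$$F_a(y)=\int_{\Omega\cap(k+(0,1)^n)}f\Big(x,\nabla u_0+\sum_{i\in a}\nabla y_i\Big)dx,$$

and let the other terms vanish. Then (1.2) holds with $L=2^nK$, and $\sup_aF_a(0)<\infty$.

Take a smooth partition of unity $(\zeta_i)$ with $\operatorname{supp}\zeta_i\subset Q_i$ and $\sum_i|\nabla\zeta_i|\le M$, where $M\ge1$. Corollary 1.4 gives an $(\epsilon/M)$-stable point $(v_i)$. Put $v=u_0+\sum_iv_i$, a locally finite sum. The finite modification $(v_i+\zeta_i\phi)$ lies at distance at most $M\int(|\phi|+|\nabla\phi|)$ from $(v_i)$. So (1.3) gives (5.1). ∎

For $f=(1+|\xi|^2)^{1/2}$, replace $\phi$ by $t\phi$, divide by $t$, and let $t\downarrow0$. We obtain a graph $v$ with the boundary values of $u_0$ such that

$$\Big\|\operatorname{div}\frac{\nabla v}{(1+|\nabla v|^2)^{1/2}}\Big\|_{W^{-1,\infty}(\Omega)}\le\epsilon.$$

## 6. Conclusion

The smooth principles of Borwein and Preiss [5], Li and Shi [13], and Deville, Godefroy and Zizler [7] improve the perturbation in Ekeland's theorem. Like that theorem, they concern one function with a finite infimum. References to many further variants are given in [8]. The gain here is that the infimum need not be finite and that the distance estimate becomes local. On a single vertex, Theorem 1.1 gives Ekeland's result and no more.

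Applying Ekeland's theorem to one weighted sum $F^w$ would give stability under changes of one coordinate, and hence (2.1). Lemma 1.3 and the choice of $z$ in (1.11) are what give (1.3) for all finite modifications, and (1.5) and (1.6) for all weights at the same point.

The closest work known to us has finitely many states at each vertex. Weighted potentials are used for majority dynamics in [12, 17, 18], for potential games by Babichenko and Tamuz [1], and for Borel colourings by Conley and Tamuz [6]. The growth ratio $(D+1)/(D-1)$ in [18] corresponds to $\tanh(h/2)=1/D$, and is a forerunner of (1.12). Balliu et al. [2] use improvements on several vertices, with increasing thresholds, to limit the propagation of changes in finite graphs. The flows (3.5) are relatives of those by which Block and Weinberger [4] detect nonamenability.

With finitely many states, stable points exist on every locally finite graph, by compactness. Theorems 2.2, 3.1 and 4.1 show that, once compactness is replaced by completeness, their existence depends on the geometry of the graph.

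We have not determined the critical slope on general graphs that are not vertex-transitive. The characterization in Section 3 is limited to pair interactions with a bounded modulus. We do not claim that the estimates (1.13) and (4.4) are optimal.
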